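# Pessimist Evaluation of Projects in Participatory Budgeting: Hardness and Approximation for Equal Shares and Phragmén

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pessimist measure of a losing project in participatory budgeting is the number of extra approvals that make it win no matter which voters provide them. Boehmer et al. (2024) proved that the associated decision problem is coNP-complete for Phragmén and left the case of Equal-Shares open. We prove coNP-completeness for Equal-Shares, even with unit costs. We also show that, with $m$ projects, approximating the measure within $m^{1-\varepsilon}$ is NP-hard for Phragmén with unit costs and for Equal-Shares with binary-encoded costs, whereas factor $m$ is achievable. In contrast, Equal-Shares without completion admits a polynomial-time approximation scheme if the evaluated project costs at most a constant times as much as the cheapest funded one. Finally, for both rules without completion, we compute the measure exactly in time $2^{O(k^4\log k)}$ times a polynomial, where $k$ is the number of funded projects. The previous bound was doubly exponential in $k$.

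## 1. Introduction

In participatory budgeting (PB), residents vote on which projects their city should fund, and the proposers of a rejected project want to know how many approvals it lacked. Under proportional rules, such as Phragmén and Equal-Shares, this depends on whose approvals are added. Consider six voters, budget 6, and the following projects, with ties broken in favor of $p$:

| project | cost | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ |
|---|---|---|---|---|---|---|---|
| $a$ | 3 | ✓ | ✓ | ✓ | – | – | – |
| $b$ | 2 | – | – | – | ✓ | ✓ | – |
| $p$ | 2 | – | – | – | – | – | ✓ |

Equal-Shares gives each voter one unit of money and buys $a$ and then $b$. An approval from $v_4$ would get $p$ funded. One from $v_1$ would not, as $v_1$ would first spend everything on $a$. Any two new approvals suffice, so the *pessimist measure* of $p$ is 2.

Boehmer et al. (2024) introduced this measure. Their main hardness theorem shows coNP-completeness for Phragmén with unit costs. For Equal-Shares they suspected hardness but left the question open. They also gave an FPT algorithm for the number $k$ of funded projects, which solves an integer program with up to $2^k$ variables.

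**Technical Contribution.** We improve these results in four ways. Below, $n$ is the number of voters and $m$ is the number of projects.

1. We resolve the open case: the problem is coNP-complete for Equal-Shares, even with unit costs (Theorem 3.2). Hardness persists under every completion method that only adds projects.
2. We strengthen the Phragmén theorem to $m^{1-\varepsilon}$-inapproximability, still with unit costs. For Equal-Shares with binary-encoded costs, we obtain $(n+m)^{1-\varepsilon}$-inapproximability (Theorem 3.3). The exponent is optimal in both cases (Proposition 3.5).
3. We separate the two rules. Equal-Shares without completion has a polynomial-time approximation scheme (PTAS) for bounded cost ratios, and a quasi-polynomial one for polynomially bounded ratios (Theorem 3.6).
4. For both rules without completion, we reduce the dependence on $k$ from doubly exponential to $2^{O(k^4\log k)}$ (Theorem 3.7).

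Section 3 states the results and explains the ideas. The appendix contains the full proofs.

## 2. Preliminaries

We write $[t]=\{1,\dots,t\}$. A *PB instance* $E=(P,V,B)$ has $m$ projects with positive costs, $n$ voters, and a budget $B>0$. We write $A(c)$ for the set of voters who approve project $c$, called its *supporters*, and $|E|$ for the encoding length of $E$. The rules buy one project per round and break ties by a given order of the projects.

**Phragmén (Ph)** (Brill et al., 2017; Los et al., 2022). Balances start at zero and grow at unit speed. A project *fits* if its cost is at most the unspent part of $B$. An unselected project that fits is bought once its supporters jointly hold its cost, and their balances then drop to zero. The rule ends when no unselected project with a supporter fits.

**Equal-Shares (Eq)** (Peters and Skowron, 2020; Peters et al., 2021). Each balance $b(v)$ starts at $B/n$. The *price* of an unselected project $c$ is the least $q\in[0,1]$ such that
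$$\sum_{v\in A(c)}\min\bigl(b(v),\,q\cdot\mathrm{cost}(c)\bigr)=\mathrm{cost}(c).$$
The rule buys a project of least price, charging each supporter the corresponding term of this sum. It ends when no project has a price. A project with $K$ supporters has price at least $1/K$. Since balances only decrease, the prices of the successive purchases are nondecreasing.

Eq may leave money unspent, so it is often followed by a *completion method*. We call such a method *additive* if it keeps the projects chosen by Eq and respects the budget. An example is Eq/Phragmén, which continues with Ph from the final balances. Unless stated otherwise, Eq means the rule without completion.

**Definition 2.1** (Boehmer et al., 2024). Let $p$ be a losing project. Then $\text{pessimist-add}_E(p)$ is the least $\ell$ such that $p$ is funded whenever any $\ell$ voters from $V\setminus A(p)$ add it to their ballots.

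We assume that $p$ has a supporter and that $p$ would be funded if everyone approved it. We call a set $S\subseteq V\setminus A(p)$ *futile* if $p$ loses after the voters in $S$ approve it. To *approximate the measure within a factor of* $\gamma$ is to output a number between $\text{pessimist-add}_E(p)/\gamma$ and $\text{pessimist-add}_E(p)$.

## 3. The Pessimist Measure and How to Compute It

| rule | costs | lower bound (if P ≠ NP) | polynomial-time guarantee |
|---|---|---|---|
| Ph | unit or arbitrary | no $m^{1-\varepsilon}$-approximation | additive error $k$ |
| Eq | unit | no exact algorithm, no FPTAS | PTAS |
| Eq | arbitrary | no $(n+m)^{1-\varepsilon}$-approximation | additive error $k$ |

*Table 1: Our results on polynomial-time computation. Additive error $k$ implies factor $k+1\le m$.*

The measure follows the idea of using bribery to quantify a candidate's success (Faliszewski et al., 2017). In PB, hardness is also known for flipping arbitrary approvals (Boehmer et al., 2023) and for adding or deleting projects (Faliszewski et al., 2025). Schierreich and Sornat (2026) prove $m^{1-\varepsilon}$-inapproximability for project control under greedy rules. All of these operations can redirect the run of a rule. Approvals added to $p$ change nothing until $p$ is bought, so our reductions must encode a hard problem in one fixed run.

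### 3.1 Round Constraints

Run the rule with $p$ removed, and let $c_1,\dots,c_k$ be its purchases. Let $b_i(v)$ be the balance of $v$ just before $c_i$ is bought. For Eq, let $q_i$ be the price of $c_i$, let $q_{k+1}=1$, and let $b_{k+1}(v)$ be the final balance. The next lemma restates the round constraints of Boehmer et al. (2024), with explicit treatment of ties.

**Lemma 3.1.** *Let $S\subseteq V\setminus A(p)$.*

1. *For Ph, suppose that $p$ does not fit after round $k$, as is the case if $p$ loses. Then $S$ is futile if and only if, in each round $i$ in which $p$ fits,*
$$\sum_{v\in A(p)\cup S} b_i(v)<\mathrm{cost}(p),$$
*where equality is allowed if $c_i$ precedes $p$ in the tie-breaking order.*
2. *For Eq, one can compute in polynomial time caps $0<\theta_1\le\dots\le\theta_{k+1}$, independent of $S$ and with $\theta_i\le q_i\,\mathrm{cost}(p)$, such that $S$ is futile if and only if, for each $i\in[k+1]$,*
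$$\sum_{v\in A(p)\cup S}\min\bigl(b_i(v),\theta_i\bigr)<\mathrm{cost}(p).$$
*If $p$ is first in the tie-breaking order, then $\theta_i=q_i\,\mathrm{cost}(p)$.*

We call the term of voter $v$ in these sums its *contribution*. Contributions are nonnegative, so subsets of futile sets are futile. Hence $\text{pessimist-add}_E(p)=\lambda+1$, where $\lambda$ is the largest size of a futile set.

### 3.2 Hardness for Equal-Shares

With unit costs, a voter contributes the full cap for some rounds, then a fixed remainder, and then nothing. This leaves little room for encoding a set system, so we encode numbers instead.

For each item $j$ of size $w_j$ and each bin $g$, we create a voter whose remainder is proportional to $g\cdot w_j$. The early rounds force a large futile set to contain enough total size. The late rounds bound weighted sums of the bin loads. The two requirements are compatible only if every bin is filled exactly.

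**Theorem 3.2.** *For Eq, deciding if $\text{pessimist-add}_E(p)\le\ell$ is coNP-complete, even if all projects have unit cost.*

Theorem 3.5 of Boehmer et al. is worded with "at least $\ell$", but its proof concerns "at most $\ell$", as here.

### 3.3 Inapproximability

Next we encode graphs, so that the futile sets are exactly the independent sets. For each vertex $i$, one round expresses the standard packing constraint $Nx_i+\sum_{j\sim i}x_j\le N$ (cf. Chekuri and Khanna, 2004). For Ph, we control the balances by timing the purchases. For Eq, we let them shrink geometrically.

**Theorem 3.3.** *Given a graph $G$ with $N\ge5$ vertices, at least one edge, and independence number $\alpha(G)$, one can construct in polynomial time an instance with $\text{pessimist-add}_E(p)=\alpha(G)+1$,*

*(a) for Ph, with unit costs and $m=4N+1$;*

*(b) for Eq, with binary-encoded costs and $n+m=18N$.*

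*Consequently, for every $\varepsilon>0$ it is NP-hard to approximate the measure within $m^{1-\varepsilon}$ in case (a) and within $(n+m)^{1-\varepsilon}$ in case (b). In both cases, deciding if the measure exceeds $\ell$ is W[1]-hard for parameter $\ell$.*

Boehmer et al. also describe the completion method used in Wieliczka. It reruns Eq, raising the initial balances by one currency unit each time. It returns the first outcome after which no further project fits, or the preceding outcome if the budget is exceeded first.

**Corollary 3.4.** *The hardness results of Theorems 3.2 and 3.3(b) hold for Eq with every additive completion method. The hardness result of Theorem 3.2 also holds for the Wieliczka method, with each project costing one currency unit.*

Standard LP rounding (Frieze and Clarke, 1984) shows that the exponents in Theorem 3.3 are optimal.

**Proposition 3.5.** *For Ph and Eq, one can find in polynomial time a futile set of size at least $\lambda-k$. This approximates the measure within a factor of $k+1\le m$.*

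### 3.4 Approximation Scheme for Equal-Shares

Theorem 3.3(b) uses exponentially different costs. The next result shows that polynomially bounded cost ratios cannot suffice, unless NP has quasi-polynomial-time algorithms.

**Theorem 3.6.** *Let $\Delta\ge1$ and $0<\varepsilon<1$. For Eq, suppose that $\mathrm{cost}(p)\le\Delta\cdot\mathrm{cost}(c)$ for every funded project $c$. Then one can find a futile set of size at least $(1-\varepsilon)\lambda$ in time $n^{O(\varepsilon^{-2}\log_2^3(2\Delta))}\cdot|E|^{O(1)}$.*

The proof has two parts. Discarding a few voters from an optimal set creates enough slack in the early rounds to apply linear grouping (Fernandez de la Vega and Lueker, 1981). In the late rounds, each remaining voter can pay at most once more. There, a dynamic program in the style of Lawler and Moore (1969) handles the constraints exactly.

For unit costs we thus have a PTAS. The measure is an integer not exceeding $n$, so Theorem 3.2 excludes an FPTAS unless P = NP.

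### 3.5 Faster Exact Algorithm

Like Boehmer et al., we group the voters into at most $2^k$ types. Our additional observation is that all contributions are linear in just $O(k^2)$ binary features of a voter. This lets us apply an algorithm of Dadush et al. (2023).

**Theorem 3.7.** *For Ph and Eq, the measure can be computed in time $2^{O(k^4\log k)}\cdot|E|^{O(1)}$, where $k$ is the number of funded projects.*

## 4. Future Work

We do not know if Eq admits a PTAS for unary-encoded costs, or if Theorem 3.6 extends to Eq/Phragmén. For unit-cost Ph, our lower bound is tight in the number of projects, but the best ratio in terms of the number of voters remains open. It would also be useful to lower the exponent in Theorem 3.7.

## A. Additional Material for Section 3

In all three reductions, $p$ is first in the tie-breaking order and the remaining order is arbitrary.

### A.1 Round Constraints

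**Proof of Lemma 3.1.** Until $p$ is bought, the run coincides with the run without $p$. It therefore suffices to determine when $p$ is bought in round $i$, given that it was not bought earlier.

For Ph, the money of the supporters of $p$ grows strictly between purchases. So $p$ is bought in round $i$ exactly if it fits and the stated sum either exceeds $\mathrm{cost}(p)$, or equals it and $p$ precedes $c_i$.

For Eq, put $c=\mathrm{cost}(p)$, $x_i=q_ic$, and $F_i(x)=\sum_{v\in A(p)\cup S}\min(b_i(v),x)$. If $p$ precedes $c_i$, or if $i=k+1$, then $p$ is passed over exactly if $F_i(x_i)<c$. In this case set $\theta_i=x_i$.

Otherwise, $p$ is passed over exactly if $F_i(x)<c$ for all $x<x_i$. Let $D$ be a common denominator of $c$, $x_i$ and the balances, and set $\theta_i=x_i-1/(2nD)$. We claim that the condition is equivalent to $F_i(\theta_i)<c$. It clearly implies this inequality. Conversely, $F_i$ is linear on $[\theta_i,x_i]$ with slope at most $n$, so $F_i(\theta_i)<c$ gives $F_i(x_i)<c+1/(2D)$. As $F_i(x_i)$ is a multiple of $1/D$, we get $F_i(x_i)\le c$. Hence $F_i(x)<c$ for all $x<x_i$.

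Finally, replace each $\theta_i$ by $\max_{j\le i}\theta_j$. The system stays equivalent because $F_i\le F_j$ for $j\le i$. We still have $\theta_i\le q_ic$ because the prices are nondecreasing. ∎

### A.2 Hardness for Equal-Shares

**Proof of Theorem 3.2.** A futile set of size $\ell$ certifies that the measure exceeds $\ell$, so the problem is in coNP.

For hardness, take positive integers $w_1\ge\dots\ge w_N$, given in unary, with sum $W=RT$. We ask if they can be split into $R$ bins, each of sum $T$. This problem contains 3-Partition and is NP-complete (Garey and Johnson, 1979). We build an instance that has a futile set of size $N$ if and only if such a split exists.

**Construction.** For $g\in\{0,\dots,R\}$ and $j\in[N]$, let
$$\sigma_g=1+\tfrac{g(g+1)}2T,\qquad H=\sigma_R+NRW,\qquad M=2H+N+2,$$
$$u=\frac1{M(M+1)},\qquad \rho_g=1-(H+\sigma_g)u,\qquad K_j=N-j+3.$$
Then $2Hu<1/(N+2)\le1/K_j$ and $2/3<\rho_R<\dots<\rho_0<1$.

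Every project costs 1, and $B=3n$, so each voter starts with 3. We create the following *main voters*, each with a *target* balance:

| voter | target |
|---|---|
| item voter $x_{j,g}$, for $j\in[N]$ and $g\in[R]$ | $1+gw_ju$ |
| $z_g$, for $0\le g\le R$ | $\rho_g$ |
| $y_g$, for $g\in[R]$ | $(H+\sigma_g-gW)u$ |
| $y_0$ | $u$ |
| $y$ | $Hu$ |

Project $p$ is approved by $z_0$ and $y$. For $g\in[R]$, project $d_g$ is approved by $z_g$, $y_g$ and $x_{1,g},\dots,x_{N,g}$. Project $d_0$ is approved by $z_0$, $y$ and $y_0$. The targets of the supporters of $d_g$ sum to $N+1$ for $g\ge1$ and to $1$ for $g=0$. In particular, the sum of all targets is an integer.

A *fee of order $K$* for a main voter is a project approved by this voter and by $K-1$ *helpers*. There are two kinds of fees.

- *Set-up fees.* For a main voter with target $t$, the number $(3-t)/u$ is an integer greater than $M(M+1)$. It is therefore a nonnegative integer combination of $M+1$ and $M$, so $3-t=a/M+a'/(M+1)$ for integers $a,a'\ge0$. The voter gets $a$ fees of order $M$ and $a'$ fees of order $M+1$.
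- *Item fees.* Each voter $x_{j,g}$ gets $K_j$ fees of order $K_j$.

For each order $K$, the total number of fees of order $K$ is divisible by $K$. This is clear for item fees. For set-up fees, the totals $\bar a$ and $\bar a'$ make $\bar a/M+\bar a'/(M+1)$ an integer, and $M$ and $M+1$ are coprime.

We split the fees of order $K$ into batches of $K$. Each batch gets its own $K-1$ helpers, who approve all its fees. Finally, each helper is the sole supporter of two further projects. The instance has polynomial size.

**The Run Without $p$.** Every voter can afford equal shares of all its fees. So, as long as only fees have been bought, each remaining fee of order $K$ has price $1/K$.

1. The set-up fees are bought first, since every other project has at most $N+2<M$ supporters. The main voters now hold their targets.
2. The item fees are bought next, in decreasing order of $K_j$. Indeed, suppose that $K_j$ is the largest remaining order. Each $x_{j',g}$ with $j'<j$ then holds $gw_{j'}u$. At price $1/K_j$, the supporters of any $d_g$ can raise at most $(N-j+2)/K_j+(H+\sigma_g)u<1$, so $d_g$ has to wait.
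3. Now each $x_{j,g}$ holds $gw_ju$ and each helper holds 2. The projects $d_g$ have disjoint sets of supporters, and each of these sets holds exactly 1. The price of $d_g$ is thus the largest balance among its supporters, namely $\rho_g$. So $d_R,\dots,d_0$ are bought in this order, and each purchase empties the accounts of its supporters.
4. The helpers buy their own projects at price 1. After this, all money is spent.

**Futile Sets.** We apply Lemma 3.1, with caps equal to the prices. In the round of $d_g$, voters $z_0$ and $y$ together contribute $\rho_g+Hu=1-\sigma_gu$.

In the round of $d_R$, each helper and each $z_g$ or $y_g$ with $g\ge1$ would contribute at least $\sigma_Ru$. In the round of $d_0$, voter $y_0$ would contribute $u=\sigma_0u$. Hence futile sets contain only item voters.

Let $S$ be a set of at most $N$ item voters, and let $L_g=\sum_{x_{j,g}\in S}w_j$. We go through the four phases.

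In Phase 1, at most $N+2$ voters contribute at most $1/M$ each, so the constraints hold.

In Phase 2, among the rounds of order $K_j$, the first gives the strongest constraint. In that round, $z_0$ and every $x_{j',g}\in S$ with $j'\ge j$ contribute $1/K_j$ each. Voter $y$ and the rest of $S$ together contribute at most $(H+NRW)u<1/K_j$. So Phase 2 requires exactly that
$$\bigl|\{x_{j',g}\in S: j'\ge j\}\bigr|\le N-j+1\qquad\text{for all }j\in[N].\tag{1}$$

In Phase 3, in the round of $d_g$, the set $S$ contributes $u\sum_{h\le g}hL_h$, and this must be less than $\sigma_gu$. This holds for $g=0$. So Phase 3 requires exactly that
$$D_g:=\sum_{h=1}^{g}h\,(L_h-T)\le0\qquad\text{for all }g\in[R].\tag{2}$$

From Phase 4 on, all contributions are zero. Thus $S$ is futile if and only if (1) and (2) hold. In particular, the empty set is futile, so $p$ loses.

**Correctness.** If a split places item $j$ in bin $g(j)$, then $\{x_{j,g(j)}:j\in[N]\}$ satisfies (1) and (2).

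Conversely, let $S=\{x_{j_1,g_1},\dots,x_{j_N,g_N}\}$ be futile, with $j_1\le\dots\le j_N$. By (1), we have $j_s\le s$ for each $s$, so $w_{j_s}\ge w_s$. Summation by parts and (2) give
$$0\le\sum_{s=1}^N(w_{j_s}-w_s)=\sum_{g=1}^R(L_g-T)=\sum_{g=1}^{R-1}\Bigl(\frac1g-\frac1{g+1}\Bigr)D_g+\frac{D_R}R\le0.$$
Hence $w_{j_s}=w_s$ for all $s$, and $D_g=0$ for all $g$. The latter means that $L_g=T$ for all $g$. Placing item $s$ in bin $g_s$ gives the desired split.

Therefore $\text{pessimist-add}_E(p)\le N$ if and only if no split exists. ∎

### A.3 Inapproximability

**Proof of Theorem 3.3.** Let the vertex set be $[N]$, and let $\Gamma(i)$ be the set of neighbors of $i$. Both instances have one *vertex voter* per vertex, which we identify with that vertex. We show that the futile sets are exactly the independent sets.

**Construction for Phragmén.** Let $C=8N^5$ and $\eta=1/(4N^2)$. Every project costs $C$, and $B=4NC$. Dividing the costs and the budget by $C$ only rescales time and gives unit costs.

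There are $N$ *test projects*, all approved by the same $C$ *clock voters*. All but one of the clock voters also approve $p$.

For each $i\in[N]$, there are three *reset projects*, each with a set of vertex voters and an *offset*:

| vertex voters | offset |
|---|---|
| $\{i\}$ | $1-1/(2N)$ |
| $\Gamma(i)$ | $1/(2N)$ |
| all other vertices | $\eta$ |

A reset project with index $i$ and offset $o$ is approved by its vertex voters and by $Q=\lceil C/x\rceil$ *private voters*, where $x=i-o$. Private voters approve nothing else. Since $x\ge1/(2N)$, the instance has polynomial size. It has $4N+1$ projects.

**The Run of Phragmén Without $p$.** The budget covers exactly the $4N$ projects other than $p$. One test project is bought at each of the times $1,\dots,N$.

At a time $t$ before a reset project is bought, its supporters hold between $Qt$ and $(Q+N)t$. It is therefore bought at a time in $[C/(Q+N),\,C/Q]$. We have $C/Q\le x$ and
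$$x-\frac C{Q+N}\le x-\frac{C}{C/x+N+1}\le\frac{x^2(N+1)}C\le\eta.$$
So the purchase happens in $[x-\eta,x]$, which is contained in $(i-1,\,i-\eta]$. Each vertex voter approves exactly one reset project with index $i$. If that project has offset $o$, then the voter's balance at time $i$ lies in $[o,o+\eta]$.

**Futile Sets for Phragmén.** At each test, the original supporters of $p$ hold $C-1$. So $S$ must hold less than 1 at each of the times $1,\dots,N$.

The remaining clock voter holds 1 at time 1. So does each private voter with index $i\ge2$. A private voter with index 1 holds more than 1 at time 2. Hence futile sets contain only vertex voters.

For a set $S$ of vertex voters, the constraints of the reset rounds always hold. In these rounds, the original supporters of $p$ hold at most $C(1-\eta)$, and $S$ holds at most $N^2<C\eta$.

Now consider the test at time $i$.

- If $S$ contains $i$ and a neighbor of $i$, then $S$ holds at least 1.
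- If $S$ contains $i$ but no neighbor of $i$, then $S$ holds at most $1-\frac1{2N}+\eta+2\eta(N-1)<1$.
- If $i\notin S$, then $S$ holds at most $N\bigl(\frac1{2N}+\eta\bigr)<1$.

Thus $S$ is futile if and only if it is independent.

**Construction for Equal-Shares.** Let $\mathrm{cost}(p)=1$, and let each voter start with $\beta=4N+2$. For $i\in[N]$, define
$$\kappa_i=N^{-5i},\qquad \eta_i=(N+1)\kappa_i,\qquad \pi_i=\frac{1-\eta_i}N.$$
The *main voters* are the $N$ vertex voters, $N$ *backers*, and $2N$ *fillers*. There are also $4N-1$ *helpers*. Project $p$ is approved by the backers and the fillers.

For each $i\in[N]$, there are two *stage-$i$ projects*. One has vertex set $\{i\}$ and *share* $N\kappa_i$. The other has vertex set $\Gamma(i)$ and share $\kappa_i$. A stage-$i$ project with share $a$ costs $a/\pi_i$. It is approved by its own filler and by $N$ *payers*, namely its vertex voters together with as many helpers as needed.

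Each main voter has a target smaller than 1:

- The target of a vertex voter is the sum of the shares of its stage projects.
- The target of a backer is $\pi_N$.
- The target of the filler of a stage-$i$ project with share $a$ is $a/\pi_i-Na=aN\eta_i/(1-\eta_i)$, which is at most $2a/N^3$.

We add $4N+1$ *set-up projects*, each with $4N$ supporters. One costs $4N(\beta-1)$ and is approved by all main voters. For each main voter with target $t$, another costs $4N(1-t)$ and is approved by this voter and all helpers.

A helper's equal shares of the set-up projects total less than $4N$, and its shares of the stage projects total less than 1. It therefore keeps more than 1 after paying all of them. We make each helper the sole supporter of one more project, whose cost is exactly the amount kept.

We have $n=8N-1$ and $m=10N+1$. Multiplying the costs and the budget by a common denominator gives integers with polynomially many bits.

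**The Run of Equal-Shares Without $p$.** The set-up projects are bought first, at price $1/(4N)$, since every other project has at most $N+1$ supporters. The main voters then hold their targets.

From this point on, each stage-$i$ project has price $\pi_i$: each payer pays the share $a$, and the filler pays its whole balance, which is less than $a$. Since $\pi_1<\dots<\pi_N<1$, the stages are executed in order. The helpers then buy their own projects. Only the backers have money left, and they hold $1-\eta_N<1$ in total.

**Futile Sets for Equal-Shares.** In stage $i$, the backers contribute $N\pi_i=1-\eta_i$. In stage 1, a helper would contribute $\pi_1>\eta_1$. Hence futile sets contain only vertex voters.

Let $S$ be a set of vertex voters. In stage $i$, the first round gives the stronger constraint. The balances of vertex voters and fillers are below the cap, so $S$ and the fillers together contribute
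$$\kappa_i\bigl(N\cdot|S\cap\{i\}|+|S\cap\Gamma(i)|\bigr)+\xi.$$
Here $\xi$ accounts for the shares of later stages and for the fillers, so
$$0\le\xi\le2N\sum_{j>i}\kappa_j+\frac{2(N+1)}{N^3}\sum_{j\ge i}\kappa_j\le\Bigl(\frac4{N^4}+\frac{4(N+1)}{N^3}\Bigr)\kappa_i<\kappa_i.$$
The contribution is less than $\eta_i=(N+1)\kappa_i$ unless $S$ contains both $i$ and a neighbor of $i$, in which case it is at least $\eta_i$. So the stage constraints all hold if and only if $S$ is independent.

An independent set also satisfies the remaining constraints. It misses some vertex, so in the set-up rounds fewer than $4N$ voters contribute at most $1/(4N)$ each. After stage $N$, the voters in $A(p)\cup S$ hold only $1-\eta_N$.

**Consequences.** In both instances the measure equals $\alpha(G)+1$. For every $\delta>0$, it is NP-hard to distinguish graphs with $\alpha(G)\le N^\delta$ from graphs with $\alpha(G)\ge N^{1-\delta}$ (Zuckerman, 2007). Take $\delta=\varepsilon/3$. For large $N$, an approximation within a factor of $O(N^{1-\varepsilon})$ would distinguish these two cases.

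Finally, the measure exceeds $\ell$ exactly if $\alpha(G)\ge\ell$. Deciding this is W[1]-hard for parameter $\ell$ (Downey and Fellows, 1995). ∎

**Proof of Corollary 3.4.** Consider either Eq construction, with any set of added approvals. If Eq selects $p$, then an additive completion keeps it. Otherwise, Eq selects all the other projects and leaves less than $\mathrm{cost}(p)$ unspent, so $p$ cannot be added. The futile sets are therefore unchanged.

For the Wieliczka method, take the instance from Theorem 3.2, which has $B+1$ projects. Suppose that the method reaches its second run, in which each voter starts with 4. A voter's equal shares of all its approved projects total at most $3+\frac13+\frac12<4$, where the last two terms account for some $d_g$ and for $p$. So this run buys all the projects and exceeds the budget. Hence the method always returns the outcome of plain Eq. ∎

**Proof of Proposition 3.5.** By Lemma 3.1, futile sets are the 0/1 solutions of at most $k+1$ linear inequalities with nonnegative coefficients. Clear the denominators and replace each strict inequality "$<z$" by "$\le z-1$".

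Compute an optimal vertex of the relaxation that maximizes $\sum_vx_v$ subject to these inequalities and $0\le x_v\le1$. It has at most $k+1$ fractional coordinates. Rounding them down gives a futile set $S$ and loses less than $k+1$, so $|S|\ge\lambda-k$. It follows that $|S|+1\le\lambda+1\le(k+1)(|S|+1)$. ∎

### A.4 Approximation Scheme for Equal-Shares

**Proof of Theorem 3.6.** Let $J=\max(1,\lceil\log_2\Delta\rceil)$ and $h=\lceil8J/\varepsilon\rceil$. We first test all sets of size at most $h$, so we may assume that $\lambda\ge h$.

Define $\omega_i(v)=\min(b_i(v)/\theta_i,\,1)$. By Lemma 3.1, constraint $i$ is an upper bound on $\sum_{v\in S}\omega_i(v)$, and $\omega_i(v)$ is nonincreasing in $i$. For $x\in(0,1]$, let $e_x(v)$ be the number of indices $i\in[k+1]$ with $\omega_i(v)\ge x$. Thus $\omega_i(v)\ge x$ if and only if $i\le e_x(v)$.

**Creating Slack.** Fix a futile set $S^*$ of size $\lambda$, and let
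$$d=4\lceil\lambda/h\rceil\le8\lambda/h\le\varepsilon\lambda/J.$$
For $j\in[J]$, let $D_j$ consist of $d$ members of $S^*$ with the largest values of $e_{2^{-j}}$. Let $s_j$ be the smallest of these $d$ values, and let $s_0=0$. Then $s_0\le s_1\le\dots\le s_J$. Put
$$U=\{v\in V\setminus A(p): e_{2^{-j}}(v)\le s_j\text{ for all }j\in[J]\},\qquad S^\circ=S^*\setminus\bigcup_{j}D_j.$$
The set $S^\circ$ is futile, is contained in $U$, and has size at least $(1-\varepsilon)\lambda$.

Consider the levels $x_{j,g}=2^{1-j}g/h$ for $j\in[J]$ and $g\in[h]$. For each level $x$, sort $U$ by nonincreasing $e_x$, breaking ties by a fixed order of the voters. Cut this list into $h$ consecutive, possibly empty, blocks, each containing at most $\lceil\lambda/h\rceil$ members of $S^\circ$. The *signature* of a set $S\subseteq U$ lists the sizes of its intersections with all $Jh^2$ blocks.

**Early Rounds.** We claim that every $S\subseteq U$ with the same signature as $S^\circ$ satisfies all constraints $i\le s_J$. Note that $|S|=|S^\circ|$. Let $s_{j-1}<i\le s_j$. Then $\omega_i(v)\le2^{1-j}$ for all $v\in U$, and so
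$$0\le\omega_i(v)-\frac{2^{1-j}}h\,\bigl|\{g\in[h]:\omega_i(v)\ge x_{j,g}\}\bigr|<\frac{2^{1-j}}h.$$
The voters with $\omega_i(v)\ge x_{j,g}$ form a prefix of the list for level $x_{j,g}$. This prefix splits at most one block, so it contains at most $\lceil\lambda/h\rceil$ more members of $S$ than of $S^\circ$. Consequently,
$$\sum_{v\in S}\omega_i(v)\le\sum_{v\in S^\circ}\omega_i(v)+\frac{2^{1-j}}h\bigl(\lambda+h\lceil\lambda/h\rceil\bigr)\le\sum_{v\in S^\circ}\omega_i(v)+2^{-j}d\le\sum_{v\in S^*}\omega_i(v).$$
The last step holds because each of the $d$ members of $D_j$ has $\omega_i(v)\ge2^{-j}$. As $S^*$ is futile, the claim follows.

**Late Rounds.** Call $i$ *late* if $i>s_J$. For late $i$ and $v\in U$, we have $b_i(v)<2^{-J}\theta_i$, so $v$ contributes its whole balance. If $i\le k$, then also
$$b_i(v)<\theta_i/\Delta\le q_i\,\mathrm{cost}(p)/\Delta\le q_i\,\mathrm{cost}(c_i).$$
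So any payment in a late round empties the account of $v$. Hence there are $r(v)\ge0$ and $t(v)$ such that $v$ contributes $r(v)$ for late $i\le t(v)$, and zero for late $i>t(v)$.

Process $U$ in order of nonincreasing $t(v)$. For each signature, store at most one subset of the processed voters that has this signature and satisfies all late constraints. Start with the empty set. When processing $v$, consider each stored set both with and without $v$, and discard the sets that violate a late constraint. For each signature, keep a remaining set with the least total $r$-value.

Let $X$ be the processed part of $S^\circ$. We show by induction that the table holds a set $X'$ with the signature of $X$ and with total $r$-value at most that of $X$. The step is immediate if the next voter $v$ is not in $S^\circ$. Suppose that $v\in S^\circ$, and consider a late constraint $i$.

- If $i>t(v)$, then adding $v$ to $X'$ does not affect constraint $i$.
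- If $i\le t(v)$, then $v$ and every previously processed voter contribute their full $r$-values. So $X'\cup\{v\}$ contributes no more than the futile set $X\cup\{v\}$.

Thus $X'\cup\{v\}$ is not discarded, which completes the induction. The final table contains a set that has the signature of $S^\circ$ and satisfies the late constraints. By the claim on early rounds, this set is futile.

**Running Time.** We try all choices of $s_1,\dots,s_J$ and of the block boundaries. Each $s_j$ equals $e_{2^{-j}}(v)$ for some voter $v$, so there are at most $n^J(n+1)^{Jh^2}$ choices. Each table has at most $(n+1)^{Jh^2}$ entries. We test every set in every final table for futility and output a largest futile one. Since $Jh^2=O(J^3/\varepsilon^2)$, the time bound follows. ∎

### A.5 Faster Exact Algorithm

We use the following result (Dadush et al., 2023, Corollary 3, specialized to 0/1 matrices). Let $\Phi\in\{0,1\}^{d\times t}$, and let $\mathcal Q\subseteq\mathbb R^d$ be a polytope given by rational inequalities. A linear function can be optimized over the integer vectors $x$ that satisfy given lower and upper bounds and $\Phi x\in\mathcal Q$, in time $t^d\,d^{O(d^2)}$ times a polynomial in the input length.

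**Proof of Theorem 3.7.** We express each contribution as a linear combination of binary features of the voter, with coefficients that do not depend on the voter.

For Ph, let $\tau_i$ be the time at which $c_i$ is bought, and let $\tau_0=0$. For $0\le j<i$, let $\varphi_{i,j}(v)$ indicate that $j$ is the last round before $i$ whose project $v$ approves, where $j=0$ if there is no such round. Then
$$b_i(v)=\sum_{j=0}^{i-1}(\tau_i-\tau_j)\,\varphi_{i,j}(v).$$

For Eq, define the features as follows:

- $\varphi_{i,i}(v)$ indicates that $b_i(v)\ge\theta_i$.
- $\varphi_{i,0}(v)$ indicates that $0<b_i(v)<\theta_i$.
- For $1\le j<i$, $\varphi_{i,j}(v)$ indicates that $0<b_i(v)<\theta_i$ and $v\in A(c_j)$.

A voter with a positive balance has paid the full amount $q_j\,\mathrm{cost}(c_j)$ for each approved project $c_j$ bought so far. Hence
$$\min\bigl(b_i(v),\theta_i\bigr)=\theta_i\,\varphi_{i,i}(v)+\frac Bn\,\varphi_{i,0}(v)-\sum_{j=1}^{i-1}q_j\,\mathrm{cost}(c_j)\,\varphi_{i,j}(v).$$

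In both cases there are $d=O(k^2)$ features. They depend only on which of $c_1,\dots,c_k$ the voter approves, so $V\setminus A(p)$ splits into $t\le2^k$ types. Let the columns of $\Phi$ be the feature vectors of the types. Let $x$ count the chosen voters of each type, bounded above by the sizes of the types.

Make the constraints of Lemma 3.1 non-strict, as in the proof of Proposition 3.5. By the identities above, they are linear inequalities in $\Phi x$, and so they define a polytope $\mathcal Q\subseteq[0,n]^d$. The maximum of the sum of the coordinates of $x$ subject to $\Phi x\in\mathcal Q$ is $\lambda$. The cited algorithm finds it in time
$$2^{kd}\,d^{O(d^2)}\cdot|E|^{O(1)}=2^{O(k^4\log k)}\cdot|E|^{O(1)},$$
and we output $\lambda+1$. ∎
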